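# The Rate-Region of Asymptotically Secure Three-User Computation, to Within Three Bits for Boolean Functions of Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob hold private inputs $X$ and $Y$, and Charlie is to learn $Z=f(X,Y)$. No single honest-but-curious user may learn anything more. Data, Prabhakaran, and Prabhakaran gave outer bounds on the communication and randomness rates of this task and matched them for a few functions. We show that, for independent inputs and asymptotic security, their bound is nearly achievable for *every* function. One protocol comes within $2H(Z)$ bits of it on all three links and within $3H(Z)$ bits in randomness. For Boolean functions this is two bits per link and three random bits, whatever the input length or circuit complexity. We also show that a gap of order $H(Z)$ is sometimes necessary.

For perfect security, we show that any fixed number of users with an honest majority can evaluate $2^{10k}$ instances of any function with $k$ input bits and $w$ output bits, using $O(k+w)$ bits per instance.

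Finally, we give an explicit Boolean function of two uniform $k$-bit inputs for which a single instance needs $(2+\Omega(1))k$ bits on Charlie's links. This holds with unlimited interaction and small constant error and leakage, and it answers a question of the same authors. In long blocks the same function needs rate at most $2k+4$, so direct sum fails.

## I. Introduction

In secure multiparty computation, users evaluate a function of their private data while keeping everything else about the data hidden. Ben-Or, Goldwasser, and Wigderson [2] and Chaum, Crépeau, and Damgård [3] showed that private links and an honest majority suffice against honest-but-curious users, with no computational assumption. Their protocols pay for every gate of a circuit for the function. It is natural to ask whether the true cost is governed by computational complexity or, as in source coding, by entropies.

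Data, Prabhakaran, and Prabhakaran [1] posed this as a rate-region problem for three users. Alice and Bob hold blocks of i.i.d. inputs, Charlie wants the function values, and each pair of users can interact over a private link. They proved outer bounds for perfect and for asymptotic security, and matched the asymptotic bound for addition and controlled erasure under certain input distributions. They left open whether asymptotic security admits better *generic* protocols than the classical ones. They also asked whether some Boolean function needs super-linear communication, and for an explicit Boolean function that needs significantly more than its input length on Charlie's links.

Other work on asymptotic security treats modular sums [7], [8] or two users [9]. For an arbitrary Boolean function of $k$ bits, Ball, Podolskii, and Prior [6] recently reduced the cost of one instance to $2^{O(\log^2k)}$. For many instances, the best generic bound we know of is $O(k^2)$ bits per instance. It comes from applying [2] to mass-production circuits built from sorting networks [17], [18]. The outer bounds of [1] are linear in $k$.

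For one instance, lower bounds for Boolean functions have mostly been studied in the non-interactive model of Feige, Kilian, and Naor [4], which we call the FKN model. Applebaum, Holenstein, Mishra, and Shayevitz [5] repaired the argument of [4] and proved a bound of $3k-O(\log k)$ for random functions of two $k$-bit inputs. They obtained a similar bound for a function with polynomial-size circuits, which is computable in polynomial time under a complexity assumption. Shinagawa and Nuida [11] gave bounds for concrete functions in the same model. A direct-sum question for the related problem of three-secret sharing is raised in [10].

### A. Results and Techniques

All functions in this paper are deterministic, and all corruption is passive.

- **The asymptotic rate-region (Theorem 1, Corollary 1).** This is the main result. Let $X$ and $Y$ be independent, and merge inputs that $f$ does not distinguish. The outer bound of [1] requires rates at least
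$$H(X,Y|Z),\qquad H(Y),\qquad H(X)$$
on the Alice–Bob, Bob–Charlie, and Charlie–Alice links, and randomness at least $H(X,Y|Z)$. We achieve all four at once, up to $2H(Z)$ on each link and $3H(Z)$ in randomness. The total leakage over the block tends to zero.
- **A gap is necessary (Theorem 2).** The outer bound is not achievable for a certain Boolean function on $\mathbb Z_5\times\mathbb Z_5$. Products of this function have a gap of $\Omega(H(Z))$.
- **Perfect security at linear rate (Theorem 3).** In blocks of exponential length, every function has a perfectly secure protocol whose rate is linear in its input and output length. This holds for any fixed number of users with an honest majority. So no lower bound that holds for all block-lengths, as those of [1] do, can be super-linear.
- **Explicit Boolean functions (Theorems 4 and 5).** One instance of a polynomial-time function needs $(2+c)k$ bits on Charlie's links in the interactive model, for a constant $c>0$. In the FKN model with perfect security, a simple variant of equality needs $3k-3$ bits. Both bounds are unconditional.

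The main protocol rests on a symmetry. Even if $f$ has no structure, evaluating it on a block commutes with permuting the block. Alice and Bob can therefore apply a common secret permutation and let Charlie evaluate $f$ in the clear. The outputs are then returned to their original order under secret sharing.

This mechanism was used by Zheng, Chen, Zheng, and Zhu [12] for private machine learning. There the permutation is pseudorandom, and the evaluator learns the multiset of inputs. To turn it into a coding theorem we must do three things.

1. Hide the multiset at zero rate. We add random dummy inputs, a device familiar from differentially private computation [25].
2. Describe the permutation at rate $H(X,Y)$, although a uniform permutation has unbounded rate. We use soft covering in the style of Wyner [20].
3. Return the outputs at rate $H(Z)$ without exposing the atypical ones. We use a simple form of private information retrieval [22].

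The perfectly secure protocol follows the shuffle-then-open approach of [13], [14]. Its new part is a way to group equal inputs, at a constant cost per item in each halving step, while opening only a uniformly random partition. Theorem 2 uses the copying technique of Zhang and Yeung [24]. Theorem 4 shows that a cheap protocol makes its function *malleable*, by a Cauchy–Schwarz step of the kind used in [26], and then applies Li's explicit non-malleable extractor [15].

Our protocols need block-lengths at least exponential in the input length, and we make no claim of computational efficiency. For very small functions such as AND, the protocols in [1] have better rates than Theorem 1.

### B. Outline of the Paper

Section II gives the model and the results that we quote. Sections III and IV prove the inner bounds for asymptotic and perfect security. Section V treats single instances, and Section VI lists open problems. Two auxiliary arguments are in the appendices.

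## II. Preliminaries

**Notation.** Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. The Hamming weight of $b$ is $|b|$. A permutation $\pi$ acts on sequences by $(\pi u)_{\pi(i)}=u_i$, and the *orbit* of $u$ is the set of its rearrangements. Input alphabets are finite.

**Problem Definition.** We use the model of [1]. Alice (user 1) has $X^n$ and Bob (user 2) has $Y^n$, where the pairs $(X_i,Y_i)$ are i.i.d. with law $p_{XY}$. Charlie (user 3) outputs an estimate $\hat Z^n$ of $Z^n$, where $Z_i=f(X_i,Y_i)$.

The users have independent private randomness and exchange prefix-free messages over any number of rounds. The transcript of link $ij$, in both directions, is $M_{ij}$. Its rate $R_{ij}$ is its expected length divided by $n$, so $nR_{ij}\ge H(M_{ij})$. The randomness rate is $\rho=\frac1nH(M_{12},M_{23},M_{31}|X^n,Y^n)$.

**Definition 1.** A protocol is *$\epsilon$-secure* if each of the following is at most $\epsilon$:
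$$\Pr[\hat Z^n\ne Z^n],\qquad I(M_{12},M_{31};Y^n|X^n),$$
$$I(M_{12},M_{23};X^n|Y^n),\qquad I(M_{23},M_{31};X^n,Y^n|Z^n).$$
The region $\mathcal R^{\rm AS}$ is the closure of the set of quadruples $(R_{12},R_{23},R_{31},\rho)$ that bound from above the rates of a sequence of $\epsilon$-secure protocols with $n\to\infty$ and $\epsilon\to0$. The region $\mathcal R^{\rm PS}$ is defined in the same way with $\epsilon=0$.

**The Outer Bound.** A function is in *normal form* if its table has distinct rows and distinct columns. When $p_{XY}$ has full support, this is arranged by merging equivalent inputs. The residual information $RI$ is mutual information minus Gács–Körner common information. We need only that $0\le RI(U;V)\le I(U;V)$.

**Fact 1** ([1, Theorem 13 and Lemma 7]). *Let $X,Y$ be independent with full support, and let $f$ be in normal form. Every point of $\mathcal R^{\rm AS}$ satisfies*
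$$R_{12},\ \rho\ \ge\ H(X,Y|Z)+RI(X;Z)+RI(Y;Z),$$
$$R_{23}\ge H(Y)+RI(X;Z),\qquad R_{31}\ge H(X)+RI(Y;Z).$$
*Moreover, $H(X^n|M_{12},M_{31})$ and $H(Y^n|M_{12},M_{23})$ are $o(n)$ along any sequence of protocols with $\epsilon\to0$.*

**Fact 2** ([2]). *Three users can evaluate a Boolean circuit without error, with communication and randomness linear in its size (counting inputs and outputs). For every input, the law of each user's view depends only on that user's input and output.*

**Transcripts under Independent Inputs.** In the converse proofs we write $K=M_{12}$, $A=M_{31}$, and $B=M_{23}$. The *total correlation* of several variables is the divergence of their joint law from the product of their marginals. Let $\Delta$ be the total correlation of $(K,A,B)$.

**Lemma 1.** *Let $X$ and $Y$ be independent.*

*(a) The function $p(\kappa,a,b)$ is a product of nonnegative functions of $(\kappa,a)$, $(\kappa,b)$, and $(a,b)$. Given $(K,A,B)$, the variables $X^n,Y^n,\hat Z^n$ are independent, and their laws depend only on $(K,A)$, $(K,B)$, and $(A,B)$, respectively.*

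*(b) If the protocol is $\epsilon$-secure, then $I(K;X^n,Y^n)\le2\epsilon$ and*
$$\Delta\le H(A)+H(B)-nH(X,Y)+H(X^n|K,A)+H(Y^n|K,B)+2\epsilon .$$

*Proof.* The probability of an execution is the product of $p(x^n)p(y^n)$, the probability of each message given its sender's view, and the probability of the output given Charlie's view. Grouping the factors by user gives
$$\phi_1(x^n,\kappa,a)\,\phi_2(y^n,\kappa,b)\,\phi_3(\hat z^n,a,b),$$
which proves (a).

For (b), independence of the inputs gives
$$I(K;X^n,Y^n)\le I(K;X^n|Y^n)+I(K;Y^n|X^n)\le2\epsilon.$$
We may assume $H(A),H(B)<\infty$. Then $\Delta=H(A)+H(B)-H(A,B|K)$, and
$$H(A,B|K)\ge I(A,B;X^n,Y^n|K)\ge nH(X,Y)-2\epsilon-H(X^n|K,A)-H(Y^n|K,B).\qquad\blacksquare$$

## III. Inner Bound on the Rate-Region for Asymptotically Secure Computation

Section III-A gives two lemmas, and Section III-B combines them into the protocol. Neither assumes independent inputs. Section III-C shows that the outer bound cannot always be met exactly.

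Fix $f$, $p_{XY}$, and $\delta>0$, and let $m\to\infty$. Implied constants may depend on the fixed quantities. Put
$$\ell=\lceil\sqrt{\log m}\,\rceil,\qquad n=m\ell,\qquad L=\lceil m^{3/4}\rceil .$$
We regard the inputs as a sequence $U=(U_1,\dots,U_m)$ of i.i.d. *words* from $\mathcal U=(\operatorname{supp}p_{XY})^\ell$. Note that $|\mathcal U|=m^{o(1)}$.

### A. Hiding the Inputs and Returning Atypical Outputs

Fix $u_0\in\mathcal U$. Choose independent uniform numbers $N_u\in\{0,\dots,L-1\}$ for $u\ne u_0$, and define $N_{u_0}$ by $\sum_uN_u=|\mathcal U|L$. Append $N_u$ dummy copies of each word $u$ to $U$, in a fixed order. The padded sequence $\tilde U$ has length $m'=m+|\mathcal U|L=m+m^{3/4+o(1)}$.

Write an element of $\mathcal U^{m'}$ as a pair $(\mathbf x,\mathbf y)$ of sequences of length $\ell m'$, and let $p$ be the i.i.d. law on such pairs. Let $\mathcal A$ be the set of pairs satisfying
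$$p(\mathbf x,\mathbf y)\ge2^{-n(H(X,Y)+\delta)},\quad p(\mathbf x|\mathbf y)\ge2^{-n(H(X|Y)+\delta)},\quad p(\mathbf y|\mathbf x)\ge2^{-n(H(Y|X)+\delta)}.$$
This set is invariant under permutations of the words. The dummies change each log-probability by $o(n)$, so Hoeffding's inequality gives
$$\Pr[\tilde U\notin\mathcal A]\le2^{-\Omega(n)}.\tag{1}$$

**Lemma 2.** *Draw a list of $J=\lceil2^{n(H(X,Y)+2\delta)}\rceil$ independent uniform permutations of $[m']$. For a fixed list, let $\pi$ be a uniformly chosen entry, and put $W=\pi\tilde U$. The average of $I(W;U)$ over the list tends to zero.*

*Proof.* Let $T$ be the histogram of the words of $U$. Then $T'=T+N$ is the histogram of both $\tilde U$ and $W$. Since $U$ is a function of $\tilde U$,
$$I(W;U)\le I(T';U)+I(W;\tilde U|T').\tag{2}$$

The count $T_u$ is within $m^{2/3}$ of its mean except with probability $2e^{-2m^{1/3}}$. Hence $H(T'_u)\le\log(L+2m^{2/3}+1)+m^{-\omega(1)}$. The coordinates $u\ne u_0$ determine $T'$, and $H(T'|U)=(|\mathcal U|-1)\log L$. Therefore
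$$I(T';U)\le\sum_{u\ne u_0}\big(H(T'_u)-\log L\big)=O(|\mathcal U|\,m^{-1/12})\to0 .$$

For the second term of (2), fix a value $\tilde u$ with orbit $\mathcal O$. Let $\Gamma(\tilde u)$ be the divergence of the law of $\pi\tilde u$ from the uniform law on $\mathcal O$. The orbit is determined by $T'$, so $I(W;\tilde U|T')\le\mathbb E\,\Gamma(\tilde U)$. If the list is $\pi_1,\dots,\pi_J$, then
$$\Gamma(\tilde u)=\frac1J\sum_{j=1}^J\log\frac{|\mathcal O|\cdot\#\{i:\pi_i\tilde u=\pi_j\tilde u\}}{J}.$$
For a random list, the points $\pi_j\tilde u$ are independent and uniform on $\mathcal O$. By Jensen's inequality, the average of $\Gamma(\tilde u)$ is at most $\log(1+|\mathcal O|/J)$.

All elements of $\mathcal O$ have the same probability under $p$, so $|\mathcal O|\le1/p(\tilde u)$. The bound is therefore $O(2^{-n\delta})$ for $\tilde u\in\mathcal A$, and it is always $O(n)$. Now apply (1). $\blacksquare$

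Typical output words can be compressed before they are secret-shared. The few atypical ones need separate treatment, because Charlie must not learn which shuffled position corresponds to which original position. Let $s=\lceil\log^3m\rceil$ and $d=\lceil\log m\rceil$. Cut $[m']$ into consecutive *pages* of $s^2$ positions, where the last page may be shorter.

**Lemma 3.** *Suppose Alice and Bob both know a permutation $\pi$ of $[m']$. Charlie holds a set $E\subseteq[m']$ with at most $d$ elements in each page, and an $O(\log m)$-bit label $V_j$ for each $j\in E$. There is a protocol with $o(m)$ communication and randomness that gives Charlie the list*
$$\Lambda=\{(\pi^{-1}(j),V_j):j\in E,\ \pi^{-1}(j)\le m\},$$
*sorted by first coordinate. The law of Alice's view depends only on $\pi$, and so does that of Bob's. The law of Charlie's view depends only on his input and $\Lambda$.*

The proof is in Appendix A.

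### B. Main Upper Bound

**Theorem 1.** *Let $f$ be any function and $p_{XY}$ any input distribution. Suppose $r_1\ge H(X|Y)$, $r_2\ge H(Y|X)$, and $r_1+r_2\ge H(X,Y)$. Then $\mathcal R^{\rm AS}$ contains the point*
$$R_{12}=H(X,Y|Z)+2H(Z),\qquad \rho=H(X,Y|Z)+3H(Z),$$
$$R_{23}=r_2+2H(Z),\qquad R_{31}=r_1+2H(Z).$$
*The protocols are perfectly private against Alice and against Bob.*

*Proof.* Call $z\in\mathcal Z^\ell$ *typical* if $p_{Z^\ell}(z)\ge2^{-\ell(H(Z)+\delta)}$. Let $G=\mathbb F_2^{\lceil\ell(H(Z)+\delta)\rceil}$, and fix a map $e:\mathcal Z^\ell\to G$ that is injective on typical words. We apply $e$ to sequences word by word.

A *code* consists of a list as in Lemma 2 and two hash functions $h_1$ on $\mathcal X^{\ell m'}$ and $h_2$ on $\mathcal Y^{\ell m'}$. The values of $h_i$ have $\lceil n(r_i+2\delta)\rceil$ bits. The code is public and will be fixed below.

> **Algorithm 1: Asymptotically secure computation of an arbitrary function**
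>
> 1. Alice chooses the dummy counts $N$, the index of an entry $\pi$ of the list, and a uniform $P\in G^m$. She sends them to Bob. Each of them now knows their own half of $W=\pi\tilde U$.
> 2. Alice and Bob send Charlie the hashes of their halves. Charlie takes $\hat W$ to be the unique element of $\mathcal A$ with these hashes, or a default value if there is no unique one. He applies $f$ to every letter of $\hat W$ and obtains $V\in(\mathcal Z^\ell)^{m'}$.
> 3. Charlie chooses a uniform $S\in G^{m'}$. He sends $S$ to Alice and $S+e(V)$ to Bob.
> 4. Alice and Bob each apply $\pi^{-1}$ to the vector received, keep the first $m$ entries, add $P$, and send the result to Charlie. He adds the two results and obtains $\Sigma\in G^m$.
> 5. Charlie lets $E$ be the set of $j$ with $V_j$ atypical. If some page has more than $d$ such positions, he sets $E=\varnothing$. The users run Lemma 3, and Charlie obtains $\Lambda$.
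> 6. Charlie takes the output words listed in $\Lambda$ from that list, and decodes all other words from $\Sigma$.

*Correctness.* Say that the protocol *fails* if $\hat W\ne W$ or if some page has more than $d$ atypical positions. When it does not fail, $\Sigma=e(Z^n)$, and $\Lambda$ lists the atypical words of $Z^n$ with their positions. In that case the output is correct, and $(\Sigma,\Lambda)$ is a fixed function of $Z^n$.

Choose the code at random, with $h_1$ and $h_2$ uniformly random functions. We use the binning argument of Slepian and Wolf [21]. If $W\in\mathcal A$, then at most $2^{n(H(X|Y)+\delta)}$ elements of $\mathcal A$ share its second half, and at most $2^{n(H(Y|X)+\delta)}$ share its first half. Also $|\mathcal A|\le2^{n(H(X,Y)+\delta)}$. Together with (1), this gives $\Pr[\hat W\ne W]\le2^{-\Omega(n)}+3\cdot2^{-n\delta}$.

A real word has atypical output with probability $2^{-\Omega(\ell)}=o(s^{-2})$, and there are $o(m/s^2)$ dummies. By Hoeffding's inequality, the fraction of words of $\tilde U$ with atypical output is at most $s^{-2}$, except with probability $m^{-\omega(1)}$. Averaged over the code, $\pi$ is uniform and independent of $\tilde U$. So in this case the probability that some page receives $d$ or more such words is at most
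$$m'\binom{s^2}{d}s^{-2d}\le\frac{m'}{d!}=m^{-\omega(1)}.$$
Combining these estimates with Lemma 2, we can fix codes whose failure probability $p_e$ satisfies
$$np_e+I(W;U)\to0.\tag{3}$$

*Privacy.* Fix the inputs and the choices made in step 1. Each of the two vectors sent in step 3 is uniform. In step 5, the law of Alice's view depends only on $\pi$, and so does that of Bob's. Hence the law of either user's whole view depends only on that user's input.

For Charlie, condition on $(U,N,\pi)$. The hashes and his input to step 5 are functions of $W$. The vector $S$ is uniform. Because of $P$, the two messages of step 4 are uniform subject to having sum $\Sigma$, independently of $S$. By Lemma 3, the law of his whole view therefore depends only on $(W,\Sigma,\Lambda)$. Since $Z^n$ is a function of $U$,
$$I(M_{23},M_{31};U|Z^n)\le I(W,\Sigma,\Lambda;U|Z^n)\le I(W;U)+H(\Sigma,\Lambda|Z^n).$$
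The pair $(\Sigma,\Lambda)$ has $O(n)$ bits and is determined by $Z^n$ unless the protocol fails. Fano's inequality bounds the last term by $H_2(p_e)+O(np_e)$, where $H_2$ is the binary entropy. By (3), the leakage tends to zero.

*Rates.* Describing $N$ and running step 5 cost $o(n)$. Up to $o(1)$, the index of $\pi$ has rate $H(X,Y)+2\delta$, and each vector over $G$ has rate $H(Z)+\delta$. The Alice–Bob link carries the index and one vector. Each of Charlie's links carries a hash and two vectors. The random choices of positive rate are the index, $P$, and $S$. Use $H(X,Y)=H(X,Y|Z)+H(Z)$ and let $\delta\to0$. $\blacksquare$

Taking $r_1=H(X)$ and $r_2=H(Y)$ and comparing with Fact 1 gives the approximate characterization.

**Corollary 1.** *Let $X,Y$ be independent with full support, and let $f$ be in normal form. Put*
$$\mathbf r=\big(H(X,Y|Z),\ H(Y),\ H(X),\ H(X,Y|Z)\big).$$
*Every point $(R_{12},R_{23},R_{31},\rho)$ of $\mathcal R^{\rm AS}$ is at least $\mathbf r$ in each coordinate, and*
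$$\mathbf r+H(Z)\cdot(2,2,2,3)\in\mathcal R^{\rm AS}.$$

For example, every Boolean function in normal form of two uniform $k$-bit inputs needs rates at least $(2k-1,\,k,\,k,\,2k-1)$. It can be computed with rates $(2k+1,\,k+2,\,k+2,\,2k+2)$.

**Remark 1.** For dependent inputs with full support and $f$ in normal form, [1, Theorem 12] gives $R_{31}\ge H(X|Y)$, $R_{23}\ge H(Y|X)$, and $R_{12},\rho\ge H(X,Y|Z)-I(X;Y)$. Each gap in Corollary 1 then grows by at most $I(X;Y)$.

### C. A Function for Which the Outer Bound Is Not Tight

Let $X,Y$ be independent and uniform on $\mathbb Z_5$. Let $f(x,y)=1$ if $y-x\in\{0,1\}$, and $f(x,y)=0$ otherwise. This function is in normal form, and $Z$ is independent of each input. So Fact 1 permits $R_{23}=R_{31}=\log5$.

**Theorem 2.** *For this function there is $\gamma>0$ such that every point of $\mathcal R^{\rm AS}$ satisfies $R_{23}+R_{31}\ge2\log5+\gamma$.*

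*Proof.* Otherwise there is a sequence of protocols with $\epsilon\to0$ and $H(A)+H(B)\le nH(X,Y)+o(n)$. By Fact 1 and Lemma 1(b), $\Delta=o(n)$.

Start from transcripts $(K_1,A_1,B_1)$ and add three conditionally independent copies in turn:

- $K_2$ is a copy of $K_1$ given $(A_1,B_1)$;
- $A_2$ is a copy of $A_1$ given $(K_1,K_2,B_1)$;
- $B_2$ is a copy of $B_1$ given $(K_1,K_2,A_1,A_2)$.

All eight triples $(K_i,A_j,B_l)$ have the original law. Each step raises the total correlation by the mutual information between the copied variable and the others, so it at most doubles it. The six variables thus have total correlation at most $8\Delta$.

Using the conditional laws in Lemma 1(a), independently sample $X^n_{ij}$ from $(K_i,A_j)$, $Y^n_{il}$ from $(K_i,B_l)$, and $\hat Z^n_{jl}$ from $(A_j,B_l)$. Every triple becomes an execution of the protocol. With probability at least $1-8\epsilon$, therefore, in every coordinate
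$$f(X_{1j},Y_{1l})=f(X_{2j},Y_{2l})\qquad\text{for all }j,l.\tag{4}$$

Put $G_1=(X^n_{11},Y^n_{11})$, $G_2=(X^n_{21},Y^n_{21})$, and $G_3=(X^n_{12},Y^n_{12})$. The pairs $G_1$ and $G_2$ are independent given $(A_1,B_1)$. Privacy against Charlie then gives
$$H(G_2|G_1)\ge H(X^n,Y^n|A,B)\ge nH(X,Y|Z)-\epsilon .$$
Also,
$$I(G_3;G_1,G_2)\le I(G_3;K_1)+I(A_2,B_2;K_2,A_1,B_1|K_1)\le2\epsilon+8\Delta.$$
Hence $H(G_1,G_2,G_3)\ge n\big(2H(X,Y)+H(X,Y|Z)\big)-o(n)$.

Read all eight input sequences at one uniformly random coordinate, and pass to a subsequence on which their joint law converges. In the limit, (4) holds almost surely and each pair $G_i$ is uniform. By subadditivity and concavity of entropy,
$$H(G_1,G_2,G_3)\ge2H(X,Y)+H(X,Y|Z).$$
Since $f(G_1)=f(G_2)$, this is the largest possible value. Equality forces $G_1$ and $G_2$ to be independent given their common output, and $G_3$ to be independent of $(G_1,G_2)$.

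The event $G_1=(0,2)$, $G_2=(0,3)$, $G_3=(1,1)$ thus has positive probability. On this event,
$$f(X_{11},Y_{12})=f(X_{12},Y_{12})=f(X_{12},Y_{11})=1.$$
By (4), each bracket in
$$3=Y_{21}-X_{21}=(Y_{22}-X_{21})-(Y_{22}-X_{22})+(Y_{21}-X_{22})$$
lies in $\{0,1\}$. The right side lies in $\{-1,0,1,2\}$, which does not contain $3$ modulo $5$. $\blacksquare$

Treating $j$ instances of this function as one instance multiplies both the gap and $H(Z)$ by $j$. The gap in Corollary 1 therefore cannot be replaced by $o(H(Z))$, even if the residual information terms of Fact 1 are kept.

## IV. Inner Bound on the Rate-Region for Perfectly Secure Computation

Algorithm 1 relies on the histogram of the inputs being predictable. Perfect security requires hiding the histogram for every input, so here the inputs stay secret-shared. We group equal inputs and evaluate $f$ once per group.

In this section there are $q\ge3$ users with pairwise private links, and coalitions have at most $t<q/2$ members. Implied constants depend only on $q$.

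### A. Operations on Shared Bits

Replicated secret sharing over $\mathbb F_2$ provides three standard operations [13], [23], recalled in Appendix B.

- **(O1)** A bit can be shared, or opened to chosen users, with $O(1)$ bits of communication.
- **(O2)** Any polynomial of degree at most two in shared bits can be computed in shared form with $O(1)$ bits, *whatever its number of terms*. In particular, a Boolean circuit costs $O(1)$ per gate.
- **(O3)** If all users outside a $t$-set $S$ know a permutation, it can be applied to a shared array at a cost linear in the bit-length of the array.

The view of a coalition can be simulated exactly from its inputs, the permutations it knows, and the values opened to it.

For $b\in\{0,1\}^m$ with $m$ even, define $\mathcal C(b)$ as follows. If $|b|\le m/2$, it is the set of vectors $c\ge b$ of weight $m/2$. Otherwise it is the set of vectors $c\le b$ of weight $m/2$.

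**Lemma 4.** *Let $m\ge2$ be a power of two. From a shared $b\in\{0,1\}^m$, the users can compute with $O(m)$ bits a shared $c$ that is uniform on $\mathcal C(b)$. Nothing is opened, and $c$ remains uniform given the permutations known to any coalition.*

*Proof.* Let $\beta(b)\in\mathcal C(b)$ be obtained by flipping the first $\big||b|-m/2\big|$ occurrences of the majority value. This map has a circuit of size $O(m)$. An upward pass in a binary tree counts the zeros and ones below each node. A downward pass gives each left child as many of the required flips as it can take, and gives the rest to the right child. A node of height $i$ needs $O(i+1)$ gates, and $\sum_i(i+1)m/2^i=O(m)$.

We would like to conjugate $\beta$ by a uniform permutation, but describing one takes about $m\log m$ bits. Instead, associate with each permutation $\sigma$ the vector
$$\big(\mathbf 1[\sigma v=v']\big)_{v,v'\in(\{0,1\}^2)^m}\in\mathbb R^{16^m}.$$
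By Carathéodory's theorem, the mean of these vectors is also their mean under some distribution $\mu$ supported on at most $16^m+1$ permutations. So for $\sigma\sim\mu$, each $\sigma v$ is exactly uniform on its orbit. This remains true if $\sigma$ is composed on either side with fixed permutations.

For each $t$-set $S$, a user outside $S$ draws $\sigma_S\sim\mu$ and sends its $O(m)$-bit index to the other users outside $S$. Let $\sigma$ be the product of these permutations in a fixed order. The users compute $c=\sigma^{-1}\beta(\sigma b)$ by (O2) and (O3).

Every coalition misses some factor $\sigma_S$. Condition on all the other factors. The event $c=c_0$ says that $\sigma c_0=\beta(\sigma b)$, so it depends only on the image of the pair $(b,c_0)$ under $\sigma$. It therefore has the same probability as under a uniform $\sigma$. For uniform $\sigma$, the law of $c$ is invariant under the stabilizer of $b$, which acts transitively on $\mathcal C(b)$. $\blacksquare$

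### B. Main Upper Bound

**Theorem 3.** *Fix $q\ge3$ and $t<q/2$. Let $f:\{0,1\}^k\to\{0,1\}^w$ be any function, with each input bit held by one user and each output bit addressed to one user. Then $n=2^{10k}$ instances of $f$ can be evaluated with $O(n(k+w))$ bits of communication. For every input the outputs are always correct, and the law of the view of any $t$ or fewer users depends only on their own inputs and outputs.*

*Proof.* Put $h=5k$, so that $n=2^{2h}$. The protocol builds a complete binary tree of depth $h$. Each node $\nu$ has a public set of positions $\mathcal B_\nu$ and a secret counter $j_\nu\in\{0,\dots,k\}$, shared as an indicator vector. The invariant is that all items in $\mathcal B_\nu$ agree in their first $j_\nu$ bits.

> **Algorithm 2: Perfectly secure computation of an arbitrary function**
>
> 1. Share the inputs. For each $t$-set $S$, the users outside $S$ agree on a uniform permutation of $[n]$ and apply it. Call the resulting items $u_1,\dots,u_n\in\{0,1\}^k$. The root has position set $[n]$ and counter $0$.
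> 2. At each internal node $\nu$, from the root down, compute
> $$b_i=\sum_{j=0}^{k-1}\mathbf 1[j_\nu=j]\,(u_i)_{j+1}\qquad(i\in\mathcal B_\nu).$$
> Apply Lemma 4 and open $c$ to everyone. Child $a\in\{0,1\}$ receives the positions with $c_i=a$. The *advancing* child is child $0$ if $|b|\le|\mathcal B_\nu|/2$, and child $1$ otherwise. It receives the counter $\min(j_\nu+1,k)$, and the other child receives $j_\nu$. Which child advances is not opened.
> 3. Call a leaf *unfinished* if its counter is less than $k$. Compute the shared matrix $\Phi$, where $\Phi_{a\nu}=1$ exactly when $\nu$ is the $a$-th unfinished leaf. Writing $u_{\nu,i}$ for the $i$-th item of leaf $\nu$, compute $u'_{a,i}=\sum_\nu\Phi_{a\nu}u_{\nu,i}$.
> 4. Evaluate $f$ directly, in shared form, on every $u'_{a,i}$ and every $u_{\nu,1}$. Then compute
> $$z_{\nu,i}=\mathbf 1[j_\nu=k]\,f(u_{\nu,1})+\sum_a\Phi_{a\nu}f(u'_{a,i}).$$
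> 5. Undo the permutations of step 1, and open each output bit to its addressee.

*Correctness.* By the definition of $\mathcal C(b)$, the vector $b$ is constant on the advancing child. So the invariant holds, and all items in a finished leaf are equal. It follows that $z_{\nu,i}=f(u_{\nu,i})$ in every leaf.

Every internal node has exactly one advancing child. The number of unfinished leaves, which is the number of rows of $\Phi$, is therefore the same for all inputs and all random choices. It equals
$$\sum_{i<k}\binom hi\le2^k\sum_{i=0}^h\binom hi2^{-i}=2^{h+k}(3/4)^{5k}\le2^{h-k}.$$

*Cost.* Step 1 costs $O(n\log n+nk)=O(nk)$. In step 2, each $b_i$ has degree two in shared bits. So a node costs $O(|\mathcal B_\nu|+k)=O(|\mathcal B_\nu|)$, and the $h$ levels cost $O(nk)$ in total. The matrix $\Phi$ has a circuit of size $O(2^{2h}h)=O(nk)$, and each bit of $u'_{a,i}$ has degree two.

A direct evaluation of $f$ costs $O(2^k+w)$: compute the indicator vector of the argument, in which every output bit is linear. There are at most $2^{2h-k}+2^h\le2n2^{-k}$ such evaluations. The rest of steps 4 and 5 costs $O(nw)$.

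*Privacy.* Apart from the outputs, the only opened values are the vectors $c$. Together they are equivalent to the ordered partition of $[n]$ into the $2^h$ leaves.

Fix the inputs and a coalition, and condition on all permutations that the coalition knows. The array $(u_i)$ is still a uniform rearrangement of the inputs. By Lemma 4, the random rule that produces the partition from this array commutes with permutations of the positions. Hence the law of the partition is invariant under all permutations of $[n]$. These act transitively on ordered partitions into equal parts, so the partition is uniform, whatever the inputs are.

The coalition's view can thus be simulated from its own inputs and outputs. $\blacksquare$

**Corollary 2.** *In the three-user problem, let $p_{XY}$ have full support and let $f$ be in normal form. Suppose the bipartite support graphs of $p_{XZ}$ and $p_{YZ}$ are connected. Then*
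$$\min_{\mathcal R^{\rm PS}}\,(R_{12}+R_{23}+R_{31})=\Theta(\log|\mathcal X|+\log|\mathcal Y|),$$
*with absolute constants.*

*Proof.* Under these assumptions, [1, Theorem 3] with uniform auxiliary inputs gives $R_{31}\ge\log|\mathcal X|$ and $R_{23}\ge\log|\mathcal Y|$. Theorem 3 gives the upper bound, since $f$ takes at most $|\mathcal X||\mathcal Y|$ values. $\blacksquare$

The connectivity assumption holds for every Boolean function that depends on both inputs.

## V. Lower Bounds for Explicit Boolean Functions

In this section the block-length is $n=1$.

### A. Interactive Protocols

We use two-source non-malleable extractors, introduced by Cheraghchi and Guruswami [16]. Taking the first output bit of Li's construction gives the following.

**Fact 3** ([15, Theorem 1.11]). *There are a constant $\alpha\in(0,0.1]$ and a polynomial-time computable family $f_k:\{0,1\}^k\times\{0,1\}^k\to\{0,1\}$ with the following property for all large $k$. If $X,Y$ are independent with min-entropy at least $0.9k$, and at least one of the maps $\sigma,\tau:\{0,1\}^k\to\{0,1\}^k$ has no fixed point, then*
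$$\big|\mathbb E(-1)^{f_k(X,Y)+f_k(\sigma X,\tau Y)}\big|\le\lambda:=2^{-\alpha k}.$$

We write $f=f_k$, and first extend this bound to randomized, weighted tampering.

**Lemma 5.** *Let $(X,X',u)$ be independent of $(Y,Y',v)$, where $u,v$ are complex random variables. Suppose that $\mathbb E[|u|\mathbf 1_{X=x}]$ and $\mathbb E[|v|\mathbf 1_{Y=y}]$ are at most $C2^{-k}$ for all $x,y$. Suppose also that $u=0$ whenever $X=X'$, or that $v=0$ whenever $Y=Y'$. Then*
$$\big|\mathbb E[uv(-1)^{f(X,Y)+f(X',Y')}]\big|\le16C^2\lambda.$$

*Proof.* We treat the first alternative, as the second is symmetric. Splitting $u$ and $v$ into four nonnegative parts each, it suffices to prove the bound $C^2\lambda$ for $u,v\ge0$.

The matrix $C^{-1}2^k\,\mathbb E[u\mathbf 1_{X=x,X'=x'}]$ is nonnegative, has zero diagonal, and has row sums at most one. It is therefore an average of the $0/1$ matrices of partial maps $\sigma:S\to\{0,1\}^k$ without fixed points. The corresponding matrix for $v$ is an average of partial maps $\tau:T\to\{0,1\}^k$. The expectation is thus $C^2$ times an average of terms
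$$2^{-2k}\sum_{x\in S,\,y\in T}(-1)^{f(x,y)+f(\sigma x,\tau y)}.$$
If $S$ or $T$ has fewer than $2^{0.9k}$ elements, this term has modulus at most $2^{-0.1k}\le\lambda$. Otherwise, extend $\sigma$ without fixed points, extend $\tau$ arbitrarily, and apply Fact 3. $\blacksquare$

**Theorem 4.** *There are constants $c,\epsilon_0>0$ such that the following holds for all large $k$. Every $\epsilon_0$-secure protocol for one instance of $f_k$, with independent uniform inputs, satisfies*
$$H(M_{31})+H(M_{23})\ge(2+c)k.$$
*The number of rounds and the Alice–Bob communication are unrestricted.*

*Proof.* Consider an $\epsilon$-secure protocol with $\epsilon\le0.1$, and let $P$ be the law of its execution. We show that each input is nearly determined by its owner's transcripts, and that $\Delta=\Omega(k)$. Lemma 1(b) then gives the result.

*Step 1: the cuts reveal the inputs.* Draw $X'$ as a conditionally independent copy of $X$ given $(K,A)$. By Lemma 1(a), $(X',Y,\hat Z)$ has the same law as $(X,Y,\hat Z)$. So $f(X,Y)=f(X',Y)$ except with probability $2\epsilon$, and
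$$\mathbb E\big[\mathbf 1_{X\ne X'}(-1)^{f(X,Y)+f(X',Y)}\big]\ge\Pr[X\ne X']-4\epsilon .$$
Privacy against Alice gives $I(X,X';Y)\le I(K,A;Y|X)\le\epsilon$. By Pinsker's inequality, making $Y$ independent of $(X,X')$ changes the left side by at most $2\sqrt\epsilon$. After this change, Lemma 5 bounds it by $16\lambda$. Fano's inequality, and the same argument for Bob, give
$$H(X|K,A),\ H(Y|K,B)\le1+(6\sqrt\epsilon+16\lambda)k.\tag{5}$$

*Step 2: a law with independent transcripts.* Under the law $Q$, let $K,A,B$ be independent with their true marginals. Then sample $X,Y,\hat Z$ from the conditional laws of Lemma 1(a), defined arbitrarily on pairs of probability zero. By that lemma, $P$ has a density with respect to $Q$ of the form
$$r=r_1(K,A)\,r_2(K,B)\,r_3(A,B),$$
and $\mathbb E_P\log r=\Delta$. Since $r\log(1/r)\le1$, the negative part of $\log r$ has $P$-expectation at most $1$. Put $M=2^{10(\Delta+1)}$. Markov's inequality gives $P[r>M]\le0.1$.

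Let $C=2^{100}$, and define events in terms of conditional probabilities under $Q$:
$$\mathcal G_1=\{Q(X|K)\le C2^{-k}\text{ and }Q(X|A)\le C2^{-k}\},\qquad\mathcal G_2=\{Q(Y|K)\le C2^{-k}\}.$$
Each of the three inequalities involves a pair of variables, and it fails with probability at most $1/C$ under the product of their $P$-marginals. Under $P$, each of these pairs has mutual information at most $2$. Indeed, $I(K;X,Y)\le2\epsilon$ and $I(A;X)\le H(Z)+\epsilon$.

By data processing for divergence, each inequality therefore fails with $P$-probability at most $(2+1)/\log C=0.03$. So $\mathcal G=\mathcal G_1\cap\mathcal G_2$ satisfies $P[\mathcal G]\ge0.91$.

*Step 3: truncating the density while keeping its product form.* Let $\theta(r)=\min(r,M^2/r)$, with $\theta(0)=0$. Then
$$\mathbb E_Q\big[\theta(r)\mathbf 1_{\mathcal G}(-1)^{f(X,Y)+\hat Z}\big]=\mathbb E_P\big[\min(1,M^2/r^2)\mathbf 1_{\mathcal G}(-1)^{f(X,Y)+\hat Z}\big]\ge0.81-2\epsilon\ge\tfrac12 .$$
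If $\xi$ is a standard Cauchy variable, then
$$\theta(r)=Me^{-|\ln(r/M)|}=M\,\mathbb E_\xi\big[(r/M)^{i\xi}\big],$$
where we set $0^{i\xi}=0$. Hence, for some real $\xi$, the variables $u=r_1^{i\xi}\mathbf 1_{\mathcal G_1}$ and $v=r_2^{i\xi}\mathbf 1_{\mathcal G_2}$ satisfy
$$\big|\mathbb E_Q\big[uv(-1)^{f(X,Y)}\,r_3^{i\xi}(-1)^{\hat Z}\big]\big|\ge\frac1{2M}.$$
Here $u$ is a function of $(K,A,X)$, $v$ is a function of $(K,B,Y)$, and $|u|,|v|\le1$.

*Step 4: removing Charlie.* Given $(A,B)$, the factor $r_3^{i\xi}(-1)^{\hat Z}$ has modulus at most one and is independent of $(K,X,Y)$. Let $(K',X',Y',u',v')$ be a conditionally independent copy of $(K,X,Y,u,v)$ given $(A,B)$, under $Q$. The Cauchy–Schwarz inequality gives
$$\mathbb E\big[u\bar u'\,v\bar v'\,(-1)^{f(X,Y)+f(X',Y')}\big]\ge\frac1{4M^2}.\tag{6}$$
The part of (6) with $X=X'$ has modulus at most $\mathbb E_Q[\mathbf 1_{\mathcal G_1}Q(X|A)]\le C2^{-k}$.

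For the remaining part, condition on $(K,K')$. The variables $K,K',A,B$ are independent. So $(X,X',u\bar u'\mathbf 1_{X\ne X'})$ is now independent of $(Y,Y',v\bar v')$. The definition of $\mathcal G_1$ gives $\mathbb E[|u|\mathbf 1_{X=x}\mid K,K']\le C2^{-k}$, and $\mathcal G_2$ gives the same bound for $v$ and $Y$. Lemma 5 applies, and
$$\frac1{4M^2}\le C2^{-k}+16C^2\lambda\le17C^2\,2^{-\alpha k}.$$

Thus $\Delta\ge\alpha k/20-O(1)$. By (5) and Lemma 1(b),
$$H(A)+H(B)\ge\big(2+\alpha/20-12\sqrt\epsilon\big)k-O(1).$$
Take $c=\alpha/60$ and $\epsilon_0=(c/12)^2$. $\blacksquare$

*Separating One Instance from Many.* By Theorem 1, the same function with the same input distribution can be computed in blocks with $R_{23}+R_{31}\le2k+4$, and with error and leakage tending to zero. Theorem 4 therefore has no direct-sum extension. It also applies to perfectly secure protocols, so it provides the explicit Boolean function requested in [1].

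### B. The FKN Model

In the FKN model, Alice and Bob share a random string and each sends one message to Charlie. Private coins may be regarded as part of the shared string. For bits $x_0,y_0$ and strings $x,y\in\{0,1\}^{k-1}$, let
$$g\big((x_0,x),(y_0,y)\big)=[x=y]\vee(x_0\wedge y_0).$$

**Theorem 5.** *In every perfectly correct and perfectly private FKN protocol for $g$, the pair of messages has entropy at least $3k-3$ on every input with output $1$.*

*Proof.* We use the collision argument of [4], [5], but with two different input distributions. Put $N=2^{k-1}$. By privacy, the pair of messages has the same law $\mu$ on all inputs with output $1$.

Run the protocol twice independently. In the first run, use $((1,x),(1,y))$ with $x,y$ uniform and independent. In the second, use $((0,x'),(0,x'))$ with $x'$ uniform. Both runs have message law $\mu$.

Fix the shared strings of both runs. Since $g$ has distinct rows and distinct columns, correctness makes each user's message an injective function of that user's input. The messages of the first run are therefore uniform on a product set of size $N^2$, on all of which Charlie outputs $1$.

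At most one value of $x'$ puts the messages of the second run in this product set. If two values $x'\ne x''$ did, then the input $((0,x'),(0,x''))$ would also produce messages in the set, although its output is $0$.

The two runs thus have equal messages with probability at most $N^{-3}$. Hence $H(\mu)\ge-\log\sum_\omega\mu(\omega)^2\ge3(k-1)$. $\blacksquare$

## VI. Conclusion

For independent inputs, the rates of asymptotically secure three-user computation are given by the entropies of the data, up to an additive term of order $H(Z)$. Under perfect security the rates are at most linear in the input and output length. Neither bound involves circuit complexity.

Several questions remain open.

- We have not determined $\mathcal R^{\rm AS}$ exactly. Theorem 2 shows that this will require a stronger outer bound.
- For dependent inputs, our gap includes the term $I(X;Y)$.
- Under perfect security, we do not know whether rate $2k+o(k)$ on Charlie's links suffices for every Boolean function of two $k$-bit inputs.
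- We have not settled whether a *single* instance of some Boolean function needs super-linear communication. By Theorem 3, a proof would have to use an argument that fails for long blocks.

## Appendix A. Details Omitted from Section III

*Proof of Lemma 3.* For each page, Alice and Bob arrange the values $\pi^{-1}(j)$ in an $s\times s$ table of binary strings, padding the last page arbitrarily. Charlie has $d$ *slots* for each page. He assigns the elements of $E$ in that page to slots and marks the remaining slots as unused. There are $O(md/s^2)=O(m/\log^5m)$ slots in all.

For each slot, let $\eta\in\mathbb F_2^s$ be the unit vector of the row that contains the slot's position, or of the first row if the slot is unused. Charlie sends a fresh uniform $\zeta\in\mathbb F_2^s$ to Alice, and sends $\zeta+\eta$ to Bob. Each of them adds up, bitwise, the rows selected by the vector received. The two results are additive shares of the desired row.

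The users now apply Fact 2 to the following circuit. Its inputs are these shares, together with Charlie's column index, label, and usage flag for each slot.

1. For each slot, add the two shares and select the indicated column, obtaining $\pi^{-1}(j)$.
2. Form the record $(\pi^{-1}(j),V_j)$. Replace it by a fixed blank record if the slot is unused or if $\pi^{-1}(j)>m$.
3. Sort the records with Batcher's network [19], and output them to Charlie.

The output is $\Lambda$, padded with blanks. Per slot, the first two steps take $O(s\log m)=O(\log^4m)$ gates, and sorting takes $O(\log^3m)$ gates. The total communication and randomness are therefore $O(m/\log m)$.

The vectors received by Alice are uniform, and so are those received by Bob. Each one's input to the circuit is determined by those vectors and $\pi$, and neither gets an output. Charlie's circuit output depends only on $\Lambda$. The claims about the views follow from Fact 2. $\blacksquare$

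## Appendix B. Details Omitted from Section IV

A bit is shared by writing it as a uniformly random sum of *shares*, one for each $t$-set $S$. The share indexed by $S$ is given to all users outside $S$. Since $2t<q$, any two shares are known together by at least one user.

For (O2), expand the polynomial in the shares, and assign each monomial to a user who knows its factors. Every user adds up its monomials and shares the sum afresh. Adding these sharings gives a sharing of the result.

For (O3), every share is known to some user outside $S$. Those users can therefore form an additive sharing of the array among themselves without communication. Each of them permutes its part and shares it afresh, and the sharings are added.

To open a bit, the users refresh it through (O2) and send all its shares to the recipients.

A coalition contained in $S$ never receives the share indexed by $S$ in a sharing dealt by a user outside the coalition. So the shares it receives from other users are independent uniform bits. In an opening, the refreshed shares that it did not already know are uniform subject to the opened value. Its view can therefore be simulated step by step from its inputs, the permutations it knows, and the values opened to it.
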